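# A Power Law for Acknowledgment Feedback in Large Population Games on Erasure Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station (BS) serves $N$ linear plants over a downlink that allows $\alpha N$ attempts per slot and erases each one independently with probability $p$. The guarantees of Aggarwal, Zaman, Bastopcu and Başar for this system assume that every attempt is acknowledged. We determine, up to logarithmic factors, how far this feedback can be reduced. We consider finitely many plant types, each with squared spectral radius below $1/p$, scheduling that does not depend on the plant states, and $F$ noiseless feedback bits per slot for the entire network.

The answer depends on an explicit load $\sigma$. For $\sigma<1$, the weighted age of information stays bounded without feedback. For $\sigma\ge1$, $F\ge1$ and large $N/F$, its optimal value is $(N/F)^{\sigma-1}$ up to powers of $\ln(N/F)$. The lower bound holds for every causal feedback encoder. Shared NACK tones attain it, whereas for $\sigma>1$ polling $F$ decoders per slot costs exponentially in $N/F$.

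For the consensus game among the plants, one bit per slot gives a vanishing mean-field error and Nash gap when $\sigma<2$. When $\sigma>2$, the threshold is $N^{(\sigma-2)/(\sigma-1)+o(1)}$ bits. The converse for the Nash gap is proved for fully actuated agents with positive definite state weights and quasi-stationary closed loops.

## I. Introduction

Acknowledgments let a scheduler spend a scarce downlink on the receivers that need it. In a large network they are themselves a substantial load, since their number grows with the population. It is therefore natural to ask how many of them a given control guarantee requires.

We study this question in the model of [1], which extends [2] to erasure channels. There, $N$ cost-coupled agents receive their states from a BS that minimizes a weighted age of information (WAoI). The paper gives bounded costs, a confidence bound on the age of information (AoI), a mean-field approximation and an $\epsilon$-Nash equilibrium. Its scheduler uses a TCP-like protocol with $\alpha N$ feedback bits per slot.

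For one control loop, full and absent acknowledgments are compared in [3], [4], and randomly lost acknowledgments are treated in [5]. For many users with a linear age cost, [6] studies absent, delayed and erroneous feedback. In that setting the cost stays finite without any feedback. Compression of scheduling messages and of acknowledgments for massive access is studied in [7] and [8], respectively, and [8] shows that tolerating false positives saves many bits. We know of no earlier bound that relates the total acknowledgment rate to the cost of a population of unstable plants, or to the accuracy of its mean-field game.

Our contributions, under the assumptions of Sec. II, are as follows.

- We find the optimal WAoI with $F$ feedback bits per slot, up to logarithmic factors (Theorem 1). At load $\sigma\ge1$, a cost bounded in $N$ requires $F=\Omega(N)$, so the order of feedback in [1] cannot be improved. A single bit already makes the cost polynomial rather than infinite.
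- We find the optimal AoI confidence bound to first order, at high confidence and large $N/F$ (Theorem 2).
- We show that polling individual decoders is exponentially worse when $\sigma>1$ (Theorem 3).
- We find the feedback exponent at which the mean-field approximation fails. For fully actuated agents with positive definite state weights, the same exponent governs the existence of decentralized, quasi-stationary $o(1)$-Nash equilibria (Theorem 4 and Corollary 1).

Several tools come from elsewhere. Group testing on a shared channel is classical [9], and Lemma 3 is the known existence of list-disjunct codes [10], [11]. Lemma 1 applies the principle that few bits permit little selection bias [12]. Nash gaps of order $1/N$ are known for linear-quadratic games without a network [13]. We prove the versions that we need and use no theorem of [1].

Sec. II gives the model. Sec. III treats the BS-level problem, Sec. IV the age tails and polling, and Sec. V the game. An example and conclusions follow in Secs. VI and VII. Four appendices contain the longer proofs.

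**Notations:** We write $[N]=\{1,\dots,N\}$, $x^+=\max(x,0)$ and $\|x\|_Q^2=x^\top Qx$. The positive constants $c,C,D$ may change between occurrences. They depend on the model parameters, but not on $N$, $F$ or the protocol.

## II. Problem Formulation

Each agent has a type $\phi$ in a finite set $\Phi$. The set $I_\phi$ of agents of type $\phi$ has $N_\phi=f_\phi N$ elements, with fixed $f_\phi>0$. We omit the type from the notation when it is clear. Agent $i$ evolves as
$$X^i_{k+1}=A_\phi X^i_k+B_\phi U^i_k+W^i_k,\qquad k\ge0 .$$
All noises and initial states are independent. The noises have mean zero and covariance $C_W(\phi)>0$. The initial states have uniformly bounded second moments and are known to their decoders.

In slot $k\ge1$, the BS chooses attempts $\zeta^i_k\in\{0,1\}$ with $\sum_i\zeta^i_k\le\alpha N$, where $\alpha\in(0,1)$ is fixed. The state $X^i_k$ is delivered if $\zeta^i_k\beta^i_k=1$. The variables $\beta^i_k\in\{0,1\}$ satisfy $\mathbb P(\beta^i_k=0)=p\in(0,1)$. They are independent across agents and slots, as in the tail analysis of [1]. The AoI $\tau^i_k$ starts at $0$, equals $0$ in a slot with a delivery, and otherwise increases by one.

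**Definition 1.** In an *$F$-bit protocol*, the BS receives a message $M_k\in\{0,1\}^F$ at the end of slot $k$. The message is any function of a common random seed $\omega$ and of all $\beta^j_t$ with $t\le k$. The attempts in slot $k$ are functions of $\omega,M_1,\dots,M_{k-1}$. In a *tone protocol*, each bit of $M_k$ is the OR of bits that the decoders compute from the clock and their own reception histories.

The network variables $\mathcal N=(\omega,\beta)$ are independent of the noises and initial states.

The decoder sets $Z^i_k=X^i_k$ at $k=0$ and upon delivery, and $Z^i_k=AZ^i_{k-1}+BU^i_{k-1}$ otherwise. Its error is
$$e^i_k:=X^i_k-Z^i_k=\sum_{l=1}^{\tau^i_k}A^{l-1}W^i_{k-l}.\tag{1}$$
Thus $\mathbb E[\|e^i_k\|^2\mid\mathcal N]=w_\phi(\tau^i_k)$, where $w_\phi(x)=\sum_{l=0}^{x-1}\operatorname{tr}(A^lC_W(A^l)^\top)$.

**Problem 1.** Over all $F$-bit protocols, minimize
$$J^{BS}:=\limsup_{T\to\infty}\frac1{NT}\sum_{k=1}^T\sum_{i=1}^N\mathbb E\big[\tau^i_k\,w(\tau^i_k)\big].$$

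We write $\mathcal E$ for the same average of $\mathbb E\|e^i_k\|^2$. Since $w(0)=0$, we have $\mathcal E\le J^{BS}$.

Let $\rho_\phi$ be the larger of $1$ and the spectral radius of $A_\phi$. We assume the following throughout. It is implied by the condition $\|A_\phi\|_F^2\,p<1$ of [1].

**Assumption 1.** $\rho_\phi^2\,p<1$ for all $\phi$.

Define
$$r_\phi:=\frac{\ln\rho_\phi^2}{\ln(1/p)}\in[0,1),\qquad \sigma:=\frac1\alpha\sum_\phi f_\phi r_\phi,\qquad L:=\ln\frac NF .$$
At attempt rate $r_\phi$, the decay of the outage probability just balances the growth of the error. The *load* $\sigma$ compares the sum of these rates with the capacity. For $x\ge1$, the Jordan form and $C_W>0$ give
$$c\,p^{-r_\phi x}\le w_\phi(x)\le Cx^C\,p^{-r_\phi x}.\tag{2}$$

## III. Solution to the BS-level Problem

**Theorem 1.**

1. If $\sigma<1$ and $N\ge D$, a protocol with $F=0$ achieves $\sup_{i,k}\mathbb E[\tau^i_kw(\tau^i_k)]\le C$.
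2. If $\sigma\ge1$, every protocol with $F=0$ has $J^{BS}=\infty$. For $1\le F\le N/D$, every $F$-bit protocol satisfies
$$\mathcal E\ge c\,\Theta,\qquad J^{BS}\ge cL\,\Theta,\qquad\text{where }\Theta:=\Big(\frac N{FL}\Big)^{\sigma-1}.$$
3. If $\sigma\ge1$ and $1\le F\le N/D$, an $F$-bit tone protocol achieves
$$J^{BS}\le\sup_{i,k}\mathbb E[\tau^i_kw(\tau^i_k)]\le\Big(\frac NF\Big)^{\sigma-1}L^C .$$

**Remark 1.** The exponent has a simple explanation. Without feedback, the BS can afford the rates $a_\phi=r_\phi/\sigma$. Feedback can single out only a fraction of about $F/N$ of the agents. It therefore starts to help at the age $h$ with $p^{a_\phi h}=F/N$. Agents of that age contribute $(F/N)\rho_\phi^{2h}=(N/F)^{\sigma-1}$ to the error.

### A. A Lower Bound for Every Protocol

**Lemma 1.** Let $k\ge x\ge1$, and let $n^i$ be the number of attempts to agent $i$ in slots $k-x+1,\dots,k$. For every $F$-bit protocol and every $I\subseteq[N]$,
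$$\sum_{i\in I}\mathbb P(\tau^i_k\ge x)\ge\frac12\sum_{i\in I}\mathbb E\big[p^{n^i}\big]-xF .$$

*Proof.* Condition on $\omega$ and on all $\beta^j_t$ with $t\le k-x$. The schedule $S$ used in the window is then one of at most $2^{xF}$ fixed schedules.

For a fixed schedule $s$, let $Y_s$ count the agents in $I$ that receive nothing in the window under $s$. This is a sum of independent Bernoulli variables, with mean $\bar Y_s=\sum_{i\in I}p^{n^i(s)}$. Hence $\mathbb E\,2^{-Y_s}\le e^{-\bar Y_s/2}\le2^{-\bar Y_s/2}$, and
$$\mathbb E\,2^{\bar Y_S/2-Y_S}\le\sum_s\mathbb E\,2^{\bar Y_s/2-Y_s}\le2^{xF}.$$
Jensen's inequality gives $\mathbb E[\bar Y_S/2-Y_S]\le xF$. Finally, $Y_S$ is the number of agents in $I$ with $\tau^i_k\ge x$. ∎

**Lemma 2.** Let $\sigma\ge1$ and $1\le F\le N/D$. For every $F$-bit protocol, there are a type $\phi$ with $\rho_\phi>1$ and an integer $x\ge cL$ such that
$$\limsup_{T\to\infty}\frac1{TN_\phi}\sum_{k=1}^T\sum_{i\in I_\phi}\mathbb E\big[\rho_\phi^{2\tau^i_k}\mathbf 1_{\{\tau^i_k\ge x\}}\big]\ge c\,\Theta .$$

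*Proof.* Pass to a subsequence of horizons along which the expected number of attempts per agent and slot converges for every type, say to $\bar a_\phi$. The capacity limit gives $\sum_\phi f_\phi\bar a_\phi\le\alpha$. So some type with $r_\phi>0$ has $\bar a_\phi\le a:=r_\phi/\sigma$.

Apply Lemma 1 to $I_\phi$ and average over $k$. Each attempt lies in at most $x$ windows. Convexity of $n\mapsto p^n$ then gives, for every $x\ge1$,
$$\limsup_{T\to\infty}\frac1{TN_\phi}\sum_{k=1}^T\sum_{i\in I_\phi}\mathbb P(\tau^i_k\ge x)\ge\frac12p^{ax}-\frac{xF}{N_\phi}.\tag{3}$$
Take $x=\lfloor(L-\ln L-C_1)/(a\ln(1/p))\rfloor$. For a large constant $C_1$, we have $p^{ax}\ge e^{C_1}LF/N\ge4xF/N_\phi$. For large $D$, also $x\ge cL$. The right side of (3) is at least $p^{ax}/4$, and $\rho_\phi^{2x}p^{ax}=p^{-(\sigma-1)ax}\ge c\,\Theta$. ∎

*Proof of Theorem 1, part 2.* For $F\ge1$, combine Lemma 2 with (2). For $F=0$, inequality (3) still holds. With (2), it gives $J^{BS}\ge cx$ for every $x$. ∎

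### B. A Matching Protocol with Shared NACK Tones

We call the following construction the shared-NACK protocol (SNP). It serves all agents on a fixed schedule and lets very old decoders raise an alarm.

With $F=1$, naming an alarmed decoder would take about $\log_2N$ slots, during which the error could grow by a power of $N$. SNP therefore identifies only a short list of large groups.

**Lemma 3 ([10], [11]).** Let $g\ge2d$ and $t\ge7d\ln(eg/d)$ be positive integers. There are codewords $\mathcal S_1,\dots,\mathcal S_g\subseteq[t]$ such that the union of any $d$ or fewer of them contains fewer than $2d$ of them.

*Proof.* Put each element in each codeword independently with probability $1-2^{-1/d}$. Take disjoint $I,I'\subseteq[g]$ of size $d$. The union over $I'$ lies inside the union over $I$ with probability $(3/4)^t$. There are at most $(eg/d)^{2d}$ such pairs, and $7\ln(4/3)>2$. So some choice of codewords has no such inclusion.

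Suppose that at most $d$ codewords cover $2d$ codewords. Enlarging the covering family to size $d$ then produces such an inclusion, a contradiction. ∎

The inputs of SNP are a nonempty set $\Phi_+\subseteq\Phi$ and fixed rates $a_\phi\in(0,1]$ for $\phi\in\Phi_+$, with $\sum_{\Phi_+}f_\phi a_\phi\le\alpha$. Let $a_*$ be the smallest of these rates. Set
$$\kappa=\lceil8/a_*\rceil,\qquad d=\kappa F,\qquad g=d\lceil L\rceil,\qquad \ell=\big\lceil7\kappa\ln(e\lceil L\rceil)\big\rceil,$$
$$\hat a_\phi=\begin{cases}\big(1-\frac6{\alpha L}\big)a_\phi,&\phi\in\Phi_+,\\ 1/L,&\phi\notin\Phi_+,\end{cases}\qquad m=\ell+\Big\lceil\frac{L+\ln L}{\ln(1/p)}\Big\rceil,\qquad H_\phi=\Big\lceil\frac m{\hat a_\phi}\Big\rceil .$$

For large $D$ we have $g\le N$. Split the agents into $g$ groups of size at most $2N/g$, and give the groups the codewords of Lemma 3 with $t=\ell F$. Frame $u\ge0$ consists of slots $u\ell+1,\dots,(u+1)\ell$ and carries $t$ feedback bits. The protocol has three rules.

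- **Blind service.** In every slot, the BS serves the next $\lceil\hat a_\phi N_\phi\rceil$ agents of each type in a fixed cyclic order.
- **Alarms.** A decoder of type $\phi\in\Phi_+$ with $\tau^i_{u\ell}\ge H_\phi$ sends its group's codeword during frame $u$.
- **Rescue.** At the end of frame $u$, the BS lists the groups whose codewords are contained in the received OR. If there are fewer than $2d$, it also serves all their members in every slot of frame $u+1$. Otherwise it ignores the list.

Blind service uses at most $\alpha N-5N/L+|\Phi|$ attempts per slot, and rescue uses at most $4N/L$. Hence SNP respects the capacity limit for large $D$.

Every agent has at least $\lfloor\hat a_\phi x\rfloor$ blind attempts in any $x$ consecutive slots. Therefore
$$\mathbb P(\tau^i_k\ge x)\le p^{\lfloor\hat a_\phi x\rfloor}.\tag{4}$$
The next section improves this bound at large ages and completes the proof of Theorem 1.

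## IV. Tail-bound Analysis & Near-Optimality

Simultaneous alarms can swamp the feedback channel. Because the cost grows geometrically with the age, it is not enough that this happens rarely. The next result shows that swamping barely affects the exponential rate of the tail.

**Proposition 1.** Let $1\le F\le N/D$, $\phi\in\Phi_+$ and $h_\phi:=L/(a_\phi\ln(1/p))$. Under SNP, for all $i\in I_\phi$, all $k$ and all integers $x\ge h_\phi$,
$$\mathbb P(\tau^i_k\ge x)\le L^C\,\frac FN\;p^{(1-1/L)(x-h_\phi)}.\tag{5}$$

The proof is in Appendix I.

*Proof of Theorem 1, parts 1 and 3.* For part 1, use blind service alone at rates $r_\phi+\eta$, where $\eta=\min\{\alpha(1-\sigma)/2,\,1-\max_\phi r_\phi\}$. This is feasible for large $N$. Bounds (2) and (4) show that the expected stage cost is at most $C\sum_xx^Cp^{\eta x}$.

For part 3, use SNP with $\Phi_+=\{\phi:r_\phi>0\}$ and $a_\phi=r_\phi/\sigma$. By (2),
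$$\mathbb E[\tau^i_kw(\tau^i_k)]\le C\sum_{x\ge1}x^Cp^{-r_\phi x}\,\mathbb P(\tau^i_k\ge x).$$
If $r_\phi=0$, then (4) bounds this sum by $L^C$.

Now let $r_\phi>0$. Since $(a_\phi-\hat a_\phi)h_\phi\le C$, inequality (4) bounds the total of the terms with $x<h_\phi$ by
$$L^Cp^{-(r_\phi-a_\phi)h_\phi}=L^Ce^{(\sigma-1)L}.$$
For large $D$ we have $1-1/L-r_\phi\ge(1-r_\phi)/2>0$. So (5) bounds the total of the remaining terms by $L^Ce^{-L}p^{-r_\phi h_\phi}=L^Ce^{(\sigma-1)L}$. ∎

We next turn to the $\mathcal O(\log(1/\delta))$ confidence bound of [1, Theorem 3]. Let $x^*_\delta$ be the least integer $x$ for which some $F$-bit protocol has $\mathbb P(\tau^i_k\ge x)\le\delta$ for all $i$ and $k$.

**Theorem 2.** Let $F\ge1$ and $\Lambda=\ln(1/\delta)$. As $\min(\Lambda,L)\to\infty$,
$$x^*_\delta=(1+o(1))\,\frac{\alpha^{-1}\min(\Lambda,L)+(\Lambda-L)^+}{\ln(1/p)} .$$

*Proof.* For the upper bound, use SNP with $\Phi_+=\Phi$ and $a_\phi=\alpha$. Apply (4) if $\Lambda\le L$, and (5) otherwise.

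For the lower bound, put $\Lambda_0=\min(\Lambda,L)$, fix $\eta\in(0,1)$, and let $x=\lfloor(1-\eta)\Lambda_0/(\alpha\ln(1/p))\rfloor$. Lemma 1 with $I=[N]$ and convexity give an agent with
$$\mathbb P(\tau^i_x\ge x)\ge\tfrac12p^{\alpha x}-xe^{-L}>e^{-\Lambda_0}$$
once $\Lambda_0$ is large. Let $y=\lfloor(\Lambda-\Lambda_0)/\ln(1/p)\rfloor$. Independently of the past, the agent's next $y$ channel variables all vanish with probability $p^y$. Hence $\mathbb P(\tau^i_{x+y}\ge x+y)>\delta$, so $x^*_\delta>x+y$. Let $\eta\to0$. ∎

**Remark 2.** The order $\log(1/\delta)$ in [1] is thus optimal. To first order, feedback helps only at levels $\delta$ below $F/N$.

A simpler way to save feedback is to ask only a few decoders. In a *polling protocol*, the BS selects at most $F$ decoders at the end of each slot, using $\omega$ and earlier replies. Each selected decoder reports its entire reception history, with no limit on the number of bits.

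**Theorem 3.** If $\sigma>1$ and $1\le F\le N/D$, every polling protocol satisfies
$$J^{BS}\ge\mathcal E\ge c\,\frac FN\,p^{-\alpha(\sigma-1)N/F}.$$

The proof is in Appendix II.

## V. Solution to the Agent-Level Game Problem

Let $\mu^N_k=\frac1N\sum_jX^j_k$. Agent $i$ minimizes the quadratic consensus cost
$$J_i=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\big[\|X^i_k-\mu^N_k\|^2_{Q_\phi}+\|U^i_k\|^2_{R_\phi}\big].$$
As in [1], we take $Q_\phi\ge0$, $R_\phi>0$, $(A_\phi,B_\phi)$ controllable and $(A_\phi,Q_\phi^{1/2})$ observable.

A policy is *decentralized* if $U^i_k$ depends only on $Z^i_{0:k}$ and the network history up to slot $k$. A *centralized* policy may also use the estimates and past inputs of all agents.

**Definition 2.** A decentralized profile is an *$\epsilon$-Nash equilibrium* if no agent can lower its cost by more than $\epsilon$ by switching to a centralized policy. The *mean-field error* of a profile, relative to a deterministic trajectory $\mu$, is
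$$\mathcal M:=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\|\mu^N_k-\mu_k\|^2 .$$

Let $Y_k$ collect all states, estimates and inputs. We call the closed loop *quasi-stationary* if $\sup_k\mathbb E\|Y_k\|^2<\infty$ and the time average of $\mathbb E[Y_{k+s}Y_k^\top]$ converges for every $s\ge0$. The policies may be nonlinear and history dependent.

For each type, let $K$ be the stabilizing solution of the Riccati equation for $(A,B,Q,R)$. Put $K_1=(R+B^\top KB)^{-1}B^\top KA$ and $A_{cl}=A-BK_1$. Let $\xi$ be the profile $U^i_k=-K_1Z^i_k$. This is the feedback part of the equilibrium policy in [1].

**Theorem 4.** Let $N\ge2$ and fix an $F$-bit protocol.

1. If $\bar w:=\sup_{i,k}\mathbb E\|e^i_k\|^2<\infty$, then $\xi$ is an $\epsilon$-Nash equilibrium with $\epsilon\le C(1+\bar w)/N$. Its mean-field error relative to $\mu\equiv0$ obeys the same bound.
2. Every profile, even a centralized one, has $\mathcal M\ge\mathcal E/N$ for every deterministic $\mu$.
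3. Suppose that $\sigma\ge1$, $1\le F\le N/D$, every $B_\phi$ is square and invertible, and every $Q_\phi>0$. Then every decentralized $\epsilon$-Nash equilibrium with a quasi-stationary closed loop has $\epsilon\ge c\,\Theta/N$.

Parts 1 and 2 are proved in Appendix III, and part 3 in Appendix IV. Appendix III also checks that $\xi$ is quasi-stationary under the protocol of Theorem 1, part 3. Combining Theorems 1 and 4 gives the following.

**Corollary 1.** Let $\sigma\ge1$ and $F=\lceil N^b\rceil$ with fixed $b\in[0,1)$. The infimum of the mean-field error over $F$-bit protocols, profiles and deterministic trajectories is
$$N^{(1-b)(\sigma-1)-1+o(1)} .$$
If every $B_\phi$ is invertible and every $Q_\phi>0$, the same expression gives the infimum of $\epsilon$ over $F$-bit protocols and decentralized, quasi-stationary $\epsilon$-Nash equilibria.

**Remark 3.** For $\sigma<2$, one bit per slot for the whole network makes both quantities vanish. For $\sigma>2$, they vanish if $b>(\sigma-2)/(\sigma-1)$. Under the stated hypotheses, they diverge if $b$ is below this value.

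## VI. An Illustrative Example

Take identical scalar agents with $A=2$, $B=Q=R=C_W=1$ and $p=1/8$. Then $A^2p=1/2$, so the erasure condition of [1] holds at every capacity. Here $r=2/3$ and $\sigma=2/(3\alpha)$. The table evaluates our theorems, omitting constant and logarithmic factors.

| $\alpha$ | $\sigma$ | Optimal WAoI with $F$ bits | Lower bound with $F$ polls | Bits per slot for $\epsilon\to0$ |
|---|---|---|---|---|
| $3/4$ | $8/9$ | bounded | not applicable | $0$ |
| $4/9$ | $3/2$ | $(N/F)^{1/2}$ | $(F/N)\,2^{2N/(3F)}$ | $1$ |
| $2/9$ | $3$ | $(N/F)^2$ | $(F/N)\,2^{4N/(3F)}$ | $\sqrt N$ |

In the last row, one bit makes the WAoI finite. About $\sqrt N$ bits restore the mean-field game, and a bounded WAoI requires order $N$ bits.

## VII. Conclusion

We have determined the polynomial dependence of the optimal WAoI on the acknowledgment rate, for state-independent scheduling over independent erasure channels. Shared NACK tones attain the optimal exponent, while polling is exponentially worse above the critical load. The same law fixes the feedback needed for the mean-field approximation and, under the hypotheses of Corollary 1, for approximate equilibria. The exact logarithmic factors remain open, as does the Nash converse for underactuated agents.

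## Appendix I: Proof of Proposition 1

Put $q=p^m$. The parameter choices give
$$q\le\frac{F\,p^\ell}{NL},\qquad \ell\le C\ln L,\qquad 0\le H_\phi-h_\phi\le C\ln L\quad(\phi\in\Phi_+).\tag{6}$$

*Step 1: Events that dominate the alarms.* Let agent $j$ have a type $\phi'\in\Phi_+$. Let $E^j_u$ be the event that $u\ell\ge H_{\phi'}$ and that all blind attempts to $j$ in the $H_{\phi'}$ slots ending at $u\ell$ are erased. For agents of other types, let $E^j_u$ be empty.

An alarm by $j$ in frame $u$ implies $E^j_u$. These events depend only on $\beta^j$, so they are independent across agents.

Let $\psi=p^{a_*\ell/4}$. For $u_1<\dots<u_s$, we claim that
$$\mathbb P\Big(\bigcap_{l=1}^sE^j_{u_l}\Big)\le q\prod_{l=2}^s\big(q+\psi^{u_l-u_{l-1}}\big).\tag{7}$$
The first event requires at least $m$ erasures. With $\Delta=u_l-u_{l-1}$, the $l$-th event requires all blind attempts to be erased in $\min(H_{\phi'},\ell\Delta)$ new slots. These slots contain at least $m$ or at least $\lfloor\hat a_{\phi'}\ell\Delta\rfloor$ attempts. The latter number is at least $a_*\ell\Delta/4$, since $\hat a_{\phi'}\ge a_*/2$ for large $D$ and $a_*\ell\ge2$. This proves (7).

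*Step 2: An exponential moment.* Fix $n$ consecutive frames, and let $S_j$ count those in which $E^j_u$ occurs. Put $z=p^{-\ell/d}-1$. Summing over subsets $\mathcal U$ of the frames,
$$\mathbb E(1+z)^{S_j}=\sum_{\mathcal U}z^{|\mathcal U|}\,\mathbb P\Big(\bigcap_{u\in\mathcal U}E^j_u\Big).$$
Insert (7) and expand the product. Each term cuts $\mathcal U$ into runs with distinct first frames. A run has weight $zq$ for its first frame and $z\psi^\Delta$ for each later gap $\Delta$.

Since $d\ge8/a_*$, we have $z\psi\le p^{a_*\ell/8}$. Hence $z\psi/(1-\psi)\le1/2$ for large $D$. The total weight of all runs with a given first frame is then at most $2zq$, and so
$$\mathbb E(1+z)^{S_j}\le(1+2zq)^n .$$

Fix agent $i$. Call frame $u$ *crowded* if $E^j_u$ occurs for at least $d$ agents $j\ne i$. The number $\Xi$ of crowded frames among the $n$ frames satisfies $\Xi\le d^{-1}\sum_{j\ne i}S_j$.

The bound $z\le(\ell/d)\ln(1/p)\,p^{-\ell}$ and (6) give $2zqN\le\ell\ln(1/p)/L$. By independence,
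$$\mathbb E\,p^{-\ell\Xi}\le\prod_{j\ne i}\mathbb E(1+z)^{S_j}\le e^{2zqNn}\le p^{-\ell n/L}.\tag{8}$$

*Step 3: The tail.* Let $k\ge x\ge H_\phi$ and put $k_0=k-x+H_\phi$. Consider the frames $u$ with $k_0\le u\ell$ and $(u+2)\ell\le k$. Their number $n$ is at least $(x-H_\phi)/\ell-3$.

Suppose that $\tau^i_k\ge x$. Then agent $i$ raises an alarm in each of these frames. If frame $u$ is not crowded, at most $d$ groups raise alarms in it. By Lemma 3, agent $i$ is then served throughout frame $u+1$.

Consequently, $\beta^i$ vanishes on at least $m$ blind slots in $(k-x,k_0]$ and on $\ell(n-\Xi)$ further slots in $(k_0,k]$. This set of slots is determined by $(\beta^j)_{j\ne i}$. Conditioning on those variables and using (8), we obtain
$$\mathbb P(\tau^i_k\ge x)\le q\,\mathbb E\,p^{\ell(n-\Xi)}\le q\,p^{-3\ell}\,p^{(1-1/L)(x-H_\phi)} .$$
By (6), this implies (5).

For $h_\phi\le x<H_\phi$, inequality (4) gives $\mathbb P(\tau^i_k\ge x)\le CF/N$, while $p^{-(x-h_\phi)}\le L^C$. So (5) holds here too. For $x>k$ the probability is zero. ∎

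## Appendix II: Proof of Theorem 3

Fix a horizon $T$, and regard every decoder as also polled at times $0$ and $T$. The polls divide each agent's time axis into intervals $(s,t]$. For an interval with $n$ attempts to its agent, put
$$y=\big(r_\phi(t-s)-n\big)\ln(1/p).$$

The variables $\beta^i_{s+1},\dots,\beta^i_t$ cannot influence the BS before the reply to its first poll of $i$ after time $s$. So the event that $(s,t]$ is an interval of agent $i$, and the value of $n$ on that event, do not depend on these variables. Given that event and $n$, all $n$ attempts fail with probability $p^n$. The conditional mean of $\rho_\phi^{2\tau^i_t}$ is therefore at least $\rho_\phi^{2(t-s)}p^n=e^y$. Summing over $i$, $s$ and $t$ gives
$$\sum_{i=1}^N\sum_{k=1}^T\mathbb E\,\rho^{2\tau^i_k}\ge\mathbb E\sum_{\text{intervals}}e^y .$$

Let $y_0=\alpha(\sigma-1)(N/F)\ln(1/p)$, which is at least $1$ for large $D$. On every sample path there are at most $FT+N$ intervals, and the capacity limit gives $\sum y\ge y_0FT$. The tangent bound $e^y\ge e^{y_0}(1+y-y_0)$ yields
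$$\sum_{\text{intervals}}e^y\ge e^{y_0}\big(FT-(y_0-1)N\big).$$
Divide by $NT$ and let $T\to\infty$. By (2), $w_\phi(x)\ge c(\rho_\phi^{2x}-1)$ for all $x\ge0$. Hence $\mathcal E\ge c\big((F/N)e^{y_0}-1\big)$. The claim follows because $(F/N)e^{y_0}\ge2$ for large $D$. ∎

## Appendix III: Proof of Theorem 4, Parts 1 and 2

For $k\ge1$, define the innovation
$$\nu^i_k:=Z^i_k-AZ^i_{k-1}-BU^i_{k-1}=\zeta^i_k\beta^i_k\,(Ae^i_{k-1}+W^i_{k-1}),\tag{9}$$
and set $\nu^i_k=0$ for $k\le0$. Errors and innovations do not depend on the controls.

Let $\mathcal G_k$ be generated by $\mathcal N$, the initial states and all innovations up to slot $k$. All estimates and inputs up to slot $k$ are $\mathcal G_k$-measurable. Given $\mathcal N$, these innovations and the errors $e^j_k$ involve disjoint sets of noises. Hence, given $\mathcal G_k$, the errors $e^j_k$ are independent and have mean zero.

*Part 2.* Conditioning on $\mathcal G_k$ gives $\mathbb E\|\mu^N_k-\mu_k\|^2\ge N^{-2}\sum_j\mathbb E\|e^j_k\|^2$. Average over $k$.

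*Part 1.* Under $\xi$, we have $X^j_{k+1}=A_{cl}X^j_k+BK_1e^j_k+W^j_k$. Since $A_{cl}$ is Schur stable, $\sup_{j,k}\mathbb E\|X^j_k\|^2\le C(1+\bar w)$.

Given $\mathcal N$, the agents are independent, with means $A_{cl}^k\mathbb EX^j_0\to0$. Writing $\mu^{-i}_k=\frac1N\sum_{j\ne i}X^j_k$, we get
$$\limsup_{k\to\infty}\big(\mathbb E\|\mu^N_k\|^2+\mathbb E\|\mu^{-i}_k\|^2\big)\le C(1+\bar w)/N.\tag{10}$$
This bounds the mean-field error.

Now let agent $i$ switch to a centralized policy of finite cost. The other trajectories do not change. Write its state and input as $X_k+\tilde X_k$ and $U_k+\tilde U_k$, where $X,Z,U$ denote its processes under $\xi$. Then $\tilde X_0=0$ and $\tilde X_{k+1}=A\tilde X_k+B\tilde U_k$, so $\tilde X_{k+1}$ is $\mathcal G_k$-measurable.

Let $\theta=1-1/N$. Completing the square shows that the change in the stage cost is at least
$$2\big(X_k^\top Q\tilde X_k+U_k^\top R\tilde U_k\big)-\theta^{-2}\big\|(1-\theta^2)X_k+\theta\mu^{-i}_k\big\|_Q^2 .\tag{11}$$
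We have $\mathbb E[X_k\mid\mathcal G_k]=Z_k$ and $\mathbb E[X_{k+1}\mid\mathcal G_k]=A_{cl}Z_k$. The Riccati identities $K=Q+A_{cl}^\top KA$ and $A_{cl}^\top KB=K_1^\top R$ then give
$$\mathbb E\big[X_k^\top Q\tilde X_k+U_k^\top R\tilde U_k\big]=\mathbb E\big[X_k^\top K\tilde X_k\big]-\mathbb E\big[X_{k+1}^\top K\tilde X_{k+1}\big].$$

Finite cost implies $\sum_{k<T}\mathbb E[\|\tilde X_k\|_Q^2+\|\tilde U_k\|_R^2]=\mathcal O(T)$. By observability, $\|\tilde X_T\|^2$ is at most a constant times the sum of a fixed number of these terms, starting at $k=T$. Thus $\mathbb E\|\tilde X_T\|^2=\mathcal O(T)$.

The first term of (11) therefore has expected sum $\mathcal O(\sqrt T)$ over $k<T$. By (10), the second term has long-run average at least $-C(1+\bar w)/N$. ∎

*Quasi-stationarity of $\xi$ under the protocol of Theorem 1, part 3.* Cap the ages at any level above all the $H_\phi$. Together with the cyclic pointers, frame position, alarms and current list, they form a finite Markov chain. So the probability of each value of $(\tau^i_{k-1},\dots,\tau^i_{k+s})$ has a convergent time average.

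The lag-$s$ second moments of $(\nu^i,e^i)$ are expectations of functions of these ages. For fixed $s$, those functions are bounded by a multiple of $1+w(\tau^i_{k-1})$. The uniform bound on $\mathbb E[\tau w(\tau)]$ makes large ages uniformly negligible, so the time averages of these moments converge too. The corresponding moments between distinct agents vanish.

Finally, $Z^i_k=A_{cl}Z^i_{k-1}+\nu^i_k$ is a stable filter, $X^i=Z^i+e^i$ and $U^i=-K_1Z^i$. Dominated convergence transfers the property to $Y_k$.

## Appendix IV: Proof of Theorem 4, Part 3

The proof compares two necessary conditions. An agent can profit from any predictable effect of the other agents' innovations, so this effect must be small. But an agent whose policy is nearly optimal does not cancel its own innovations at once.

Write $\overline{\mathbb E}$ for the limiting time average of an expectation. All averages below exist by quasi-stationarity. Fix the type $\phi$ of Lemma 2. For $j\in I_\phi$ and $s=0,1,2$, put
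$$G^j_s=\overline{\mathbb E}\big[X^j_{k+s}(\nu^j_k)^\top\big],\qquad G_s=\sum_{j\in I_\phi}G^j_s,\qquad V=\operatorname{tr}G_0 .$$

We have $X^j_k=AZ^j_{k-1}+BU^j_{k-1}+\nu^j_k+e^j_k$. Here $\mathbb E[\nu^j_k\mid\mathcal G_{k-1}]=0$, and at least one of $\nu^j_k$ and $e^j_k$ is zero. Hence $G^j_0=\overline{\mathbb E}[\nu^j_k(\nu^j_k)^\top]$.

The profile is decentralized, so the agents are independent given $\mathcal N$. Thus $\nu^j$ is uncorrelated with all states, inputs and innovations of the other agents.

*Step 1: The innovations are large.* Let $y$ be a unit left eigenvector of $A$, possibly complex, whose eigenvalue has modulus $\rho>1$. Put $s_0=y^*C_Wy$. By (1) and (9),
$$\mathbb E|y^*e^j_k|^2=s_0\,\frac{\mathbb E\rho^{2\tau^j_k}-1}{\rho^2-1},\qquad \mathbb E|y^*\nu^j_k|^2+\mathbb E|y^*e^j_k|^2=\rho^2\,\mathbb E|y^*e^j_{k-1}|^2+s_0 .$$
Averaging over time gives $y^*G^j_0y=s_0\overline{\mathbb E}\rho^{2\tau^j_k}$. By Lemma 2,
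$$\|AG_0\|\ge|y^*AG_0y|\ge cN\max(1,\Theta).\tag{12}$$

Given $\mathcal N$, an innovation is either zero or has covariance $\sum_{l=0}^tA^lC_W(A^l)^\top$ for some $t$. Therefore $\operatorname{tr}G^j_0\le\operatorname{tr}C_W+\operatorname{tr}(AG^j_0A^\top)$. Summing over $j$ and using (12),
$$V\le C\|AG_0\|.\tag{13}$$

*Step 2: A first-order condition.* Let $v_k$ be a fixed linear combination of the innovations in slots $k$ and $k-1$. Agent $i\in I_\phi$ may add $B^{-1}(v_k-Av_{k-1})$ to its original input. This adds $v_{k-1}$ to its state and estimate in slot $k$, and leaves the other agents unchanged.

The deviation is a centralized policy. The innovations are computable from estimates and past inputs by (9), and the agent recovers its original estimate by subtraction.

With $\theta=1-1/N$, the change in its cost is at most $2\overline{\mathbb E}[v_k^\top\Gamma^i_k]+C\,\overline{\mathbb E}\|v_k\|^2$, where
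$$\Gamma^i_k=\theta Q(X^i_{k+1}-\mu^N_{k+1})+B^{-\top}RU^i_k-A^\top B^{-\top}RU^i_{k+1}.$$
The change is at least $-\epsilon$. This remains true when $v_k$ is multiplied by any constant matrix. Optimizing over multiples of matrices with a single nonzero entry gives
$$\big\|\overline{\mathbb E}[\Gamma^i_kv_k^\top]\big\|\le C\big(\epsilon\,\overline{\mathbb E}\|v_k\|^2\big)^{1/2}.\tag{14}$$

*Step 3: The other agents' innovations.* For $s\in\{1,2\}$, take $v_k=\sum_{j\in I_\phi\setminus\{i\}}\nu^j_{k+1-s}$. Then $\overline{\mathbb E}\|v_k\|^2\le V$ and
$$\overline{\mathbb E}[\Gamma^i_kv_k^\top]=-\frac\theta N\,Q\,(G_s-G^i_s).$$
Apply (14), use $Q>0$, and average over $i\in I_\phi$. Since $N_\phi\ge2$ for large $D$,
$$\|G_1\|+\|G_2\|\le CN\sqrt{\epsilon V}.\tag{15}$$

*Step 4: The agent's own innovations.* Take $v_k=\nu^i_k$. Substitute $U^i_k=B^{-1}(X^i_{k+1}-AX^i_k-W^i_k)$, and put $\hat R=B^{-\top}RB^{-1}>0$. The noises $W^i_k$ and $W^i_{k+1}$ are independent of $\nu^i_k$, so
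$$\overline{\mathbb E}[\Gamma^i_kv_k^\top]=\theta^2QG^i_1+\hat R(G^i_1-AG^i_0)-A^\top\hat R(G^i_2-AG^i_1).$$
Sum over $i\in I_\phi$. By (14) and the Cauchy–Schwarz inequality, the sum has norm at most $C\sqrt{\epsilon NV}$. With (15) and (13), this gives
$$\|AG_0\|\le CN\sqrt{\epsilon V}\le CN\sqrt{\epsilon\,\|AG_0\|}.$$
Hence $\epsilon\ge c\|AG_0\|/N^2$, and (12) yields $\epsilon\ge c\,\Theta/N$. ∎
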